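# The Lifetime of Deception in Games on Graphs: Traps and Fake Targets Against an Attacker Who Learns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decoys are often placed against an attacker who does not suspect them and attacks once. We ask how long they last against an attacker who expects them and keeps trying. In a deterministic turn-based reachability game with $n$ states, the defender fixes $M$ traps and $N$ fake targets, in total fewer than the number $\tau$ needed to win with all decoys in full view. Traps are silent: the attacker sees each play but learns only whether it succeeded. The defender need not be stealthy. We show that either kind of decoy, used alone, is defeated after polynomially many attempts by a deterministic polynomial-time attacker. If $M\ge1$, $\tau\ge2(M+N)$, and either $N=0$ or there is one real target, then $O\big((N+1)M\ln n/\ln(\tau/M)\big)$ attempts suffice. This is optimal in the worst case, even for randomized attackers, when $M\ge\ln n$, $n\ge4\tau^8$ and $n$ is large. In contrast, in every game, the best traps-only defense whose moves reveal nothing survives between $M/(\tau-M+1)$ and $M/(\tau-M)$ attempts in expectation. Finally, with many real targets, the two kinds of decoys together can be exponentially stronger than either alone. We construct games with $M+N=\tau-1$ in which they withstand $2^{\Omega(\sqrt n)}$ attempts.

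**Keywords:** Strategic deception, Games on graphs, Security games, Incomplete information, Online learning

## 1. Introduction

Deception lets a defender protect assets that it cannot afford to seal off. Kulkarni, Cohen, Kamhoua and Fu [1] formalized this for reachability games on graphs, in which an attacker (P2) tries to reach a target and a defender (P1) tries to prevent it. P1 has two resources. A *trap* looks like an ordinary state but defeats any attack that passes through it. A *fake target* looks like a goal but is worthless. They synthesize placements and strategies against an attacker who is unaware of the decoys, and they require P1 to be stealthy so that P2 stays unaware. Their conclusion proposes dropping stealth and letting P2 learn about the decoys.

We take up this direction for an attacker who may try repeatedly. Let $\tau$ be the least number of decoys with which P1 wins even if P2 sees them all. With $\tau$ decoys, deception is unnecessary. With fewer, an informed attacker wins at once, so all protection comes from secrecy. Our question is: *How many attacks can fewer than $\tau$ decoys withstand, and how does the answer depend on stealth and on the kinds of decoys used?* We call this number the *lifetime* of the defense. We assume that the placement stays fixed and that traps are silent, so a failed attacker is not told what went wrong.

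**Contributions.** Let the game have $n$ states, $M$ traps and $N$ fake targets, with $M+N<\tau$.

First, we determine what traps achieve when P1's moves carry no information about them. In every game, the best expected lifetime lies between $M/(\tau-M+1)$ and $M/(\tau-M)$ (Theorem 1).

Second, we limit all defenses, stealthy or not. Fake targets alone last at most $N$ attempts (Proposition 1). Traps alone last $O(M^3\ln n)$ attempts against a deterministic polynomial-time attacker who knows nothing about P1's strategy. If $M\ge1$, $\tau\ge2(M+N)$, and either $N=0$ or there is one real target, the lifetime is
$$O\!\left(\frac{(N+1)\,M\ln n}{\ln(\tau/M)}\right)\qquad\text{(Theorem 2).}$$

Third, we construct games and defenses that attain this bound against every attacker, for large $n\ge4\tau^8$ and $M\ge\ln n$. For smaller $M$ they attain it up to a factor $O(\ln\ln n)$ (Theorem 3). With $N=0$ and $\tau=2M$, giving up stealth can therefore raise the lifetime from at most $1$ to $\Theta(M\ln n)$, and no further.

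Finally, we show that the polynomial limit fails when both kinds of decoys protect many real targets. There are games in which $\tau-1$ decoys of one kind last fewer than $n$ attempts, while $\tau-1$ decoys of mixed kinds last $2^{\Omega(N)}=2^{\Omega(\sqrt n)}$ attempts (Theorem 4). A general upper bound shows that, for these parameters, the exponent is optimal up to a factor $O(\ln N)$ (Theorem 5). The construction uses a budget close to $\tau$. We do not know whether a superpolynomial lifetime is possible with a budget of $\tau/2$.

**Related Work.** Decoy allocation in games on graphs is studied in [1, 2]. For an unaware attacker, [1] concludes that fake targets are at least as valuable as traps and places the two kinds one after the other. The lifetime objective behaves differently. Traps can outlast fake targets, and nearly all of a defense's value can come from combining the two.

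Kulkarni and Fu [3] let an opponent learn the deceiver's private actions during one play. Cates, Kulkarni and Sreedharan [4] compute how many steps a defender can interfere before the attacker grows suspicious. Swire [5] argues informally that hidden defenses work better against first attacks than against repeated ones. We know of no earlier bounds on the number of attacks that decoys can survive in two-player games on graphs.

Online routing with end-to-end feedback [6, 7] has a similar feedback model. There the learner chooses the whole path and competes with the best fixed path. Here an opponent who knows the secret makes some of the moves.

Several of our tools are borrowed. Non-revealing strategies are due to Aumann and Maschler [8], and randomizing over a minimum cut is the classical interdiction strategy of Washburn and Wood [9]. Lemma 1 combines the width–length inequality for networks [10] with Dijkstra's algorithm for games [11]. Algorithm 1 uses the multiplicative update of Winnow [12] and of flow packing [13]. Lemma 3 adapts the density-restoring partition of Göös, Pitassi and Watson [14]. We prove each of these in the form that we need.

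Section 2 recalls reachability games, and Section 3 defines the lifetime. Section 4 contains the results, and Section 5 concludes.

## 2. Preliminaries

**Definition 1 (Reachability Game).** A reachability game is a tuple $\mathcal G=\langle S,A,T,s_0,F\rangle$. The set $S$ of $n$ states is partitioned between P1 and P2. The owner of a state $s$ chooses an enabled action $a\in A$, and the play moves to the *successor* $T(s,a)$. Every state has a successor. The *real targets* $F\subseteq S$ are sinks, and $s_0\notin F$ is the initial state.

P2 *forces* a set $Q$ *avoiding* $Z$ if it has a strategy under which every path from $s_0$ reaches $Q$ without first visiting $Z$. We use the determinacy of reachability games [15].

**Fact 1.** If P2 cannot force $Q$ avoiding $Z$, then P1 has a memoryless strategy under which no path reaches $Q$ without first visiting $Z$.

**Definition 2 (Blocking Number).** A set $Z\subseteq S\setminus(F\cup\{s_0\})$ is *blocking* if P2 cannot force $F$ avoiding $Z$. The *blocking number* $\tau$ is the least size of a blocking set.

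We assume that a blocking set exists, since otherwise P2 wins in one move. For a weight function $w$ and a set or path $U$, we write $w(U)$ for the total weight of the states of $U$. Entropy $H$ and mutual information $I$ are measured in nats.

## 3. Problem Formulation

P1 chooses disjoint sets $X,Y\subseteq S\setminus(F\cup\{s_0\})$ of traps and fake targets, with $|X|\le M$ and $|Y|\le N$.

**Definition 3 (Perceptual Game and Attempts).** P2's *perceptual game* is $\mathcal G$ with the states of $Y$ turned into sinks and with goal set $F\cup Y$. We call $F\cup Y$ the *apparent targets* and $C=S\setminus(F\cup Y\cup\{s_0\})$ the *interior states*. An *attempt* is a play of the perceptual game from $s_0$ until an apparent target is reached. It *succeeds* if it ends in $F$ and visits no state of $X$. Otherwise it *fails*.

**Assumption 1 (Information Structure).** P1 knows $F$, $X$ and $Y$, which stay fixed across attempts. P2 knows the perceptual game and the numbers $M,N,\tau$. It is not told $X$, nor which apparent targets are real. P2 observes the states that it visits and, after each attempt, whether the attempt succeeded.

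**Remark 1.** In [1] a trap is a sink. Here a trapped attacker continues in a faithful simulation, which is the purpose of a honey-patch [16]. Theorems 3 and 4 depend on this silence, as Proposition 1 below shows.

**Definition 4 (Defense and Lifetime).** A *defense* is a distribution over triples $(F,X,Y)$ with a common perceptual game, together with a strategy for P1. The strategy may depend on the triple, on private coins and on the whole history. The *lifetime* is the number of failed attempts before the first success. It is infinite if no success occurs, in particular if an earlier attempt never ends.

The randomness of $F$ models P2's uncertainty about which targets are real. When $N=0$, the set $F$ is visible and fixed. In our lower bounds P2 may know the defense and has unlimited computing power. A randomized attacker is a mixture of deterministic ones, so those proofs need only consider deterministic attackers.

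If $M+N\ge\tau$, then P1 can cover a blocking set, and by Fact 1 the lifetime is infinite. From now on we assume that $M+N<\tau$, and we write $\sigma=\tau-N$. Thus $\sigma>M$.

**Problem 1.** Determine the largest lifetime that a defense can guarantee, in terms of $n$, $\tau$, $M$ and $N$.

**Example 1.** Suppose that $N=0$ and P2 owns every state. By Menger's theorem there are $\tau$ paths from $s_0$ to $F$ with disjoint interiors. P2 tries them in turn and fails at most $M$ times. This argument breaks down when P1 has moves, because P1 may steer many attempts into the same trap.

**Proposition 1.** If every failure discloses a decoy on the failed path, then P2 can limit the lifetime to $M+N$. In particular, under Assumption 1 with $M=0$, P2 can limit the lifetime to $N$.

*Proof.* P2 forces the undisclosed apparent targets while avoiding the disclosed decoys. This is possible because $X\cup Y$ is not blocking. Each failure then discloses a new decoy. If $M=0$, a failure shows that the last state of the path is fake. ∎

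## 4. Main Results

Section 4.1 gives a substitute for Menger's theorem that holds when P1 has moves. Sections 4.2 and 4.3 apply it to stealthy and to arbitrary defenses. Section 4.4 constructs a matching defense, and Section 4.5 treats both kinds of decoys with many real targets.

### 4.1 A Width–Length Inequality for Games

P2 cannot choose its path, but it can always keep the path light.

**Lemma 1.** Let $Q$ be a set of apparent targets and let $w:C\to\mathbb R_{\ge0}$. Using polynomially many arithmetic operations, P2 can decide whether it can force $Q$ in the perceptual game and, if so, compute a strategy that reaches $Q$ along simple paths. If $F\subseteq Q$, then $Q$ can be forced, and every path $\rho$ consistent with this strategy satisfies
$$w(\rho)\le w(C)/\sigma .$$

*Proof.* Put $w=0$ outside $C$. Declare the states of $Q$ *settled*, with $d=0$. An unsettled state $s$ is a *candidate* in two cases:

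- It belongs to P2 and has a settled successor. Its label is $w(s)$ plus the least value of $d$ on its settled successors.
- It belongs to P1 and all its successors are settled. Its label is $w(s)$ plus the largest value of $d$ on its successors.

While candidates exist, settle one with the least label, and let $d(s)$ be that label. Put $d=\infty$ on states that are never settled. Since $w\ge0$, states are settled in nondecreasing order of $d$. Hence, for all $s\notin Q$,
$$d(s)=w(s)+\begin{cases}\min_{s'}d(s')&\text{if P2 owns }s,\\ \max_{s'}d(s')&\text{if P1 owns }s,\end{cases}\tag{1}$$
where $s'$ ranges over all successors of $s$.

If $d(s_0)=\infty$, then P1 can keep the play among unsettled states, so $Q$ cannot be forced. Otherwise, let P2 always move to the successor that gave the current state its label. Every move of either player then leads to a state that was settled earlier. The path is therefore simple and reaches $Q$. By (1), its weight is at most $d(s_0)$.

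Now let $F\subseteq Q$. Since $Y$ is not blocking, P2 can force $Q$, and $d(s_0)<\infty$. For $0\le\theta<d(s_0)$, define
$$Z_\theta=\{s\in C:\ d(s)-w(s)\le\theta<d(s)<\infty\}.$$
Suppose that $d(s)>\theta$ and $s\notin Z_\theta$. Then $s\notin Q$ and $d(s)-w(s)>\theta$. By (1), all successors of $s$ have $d>\theta$ if P2 owns $s$, and some successor does if P1 owns $s$. So P1 can maintain $d>\theta$, and thereby avoid $F$, until $Z_\theta$ is visited.

It follows that $Z_\theta\cup Y$ is blocking, and so $|Z_\theta|\ge\sigma$. Each state $s$ belongs to $Z_\theta$ for a set of $\theta$ of measure at most $w(s)$. Therefore
$$\sigma\,d(s_0)\le\int_0^{d(s_0)}|Z_\theta|\,d\theta\le w(C).\qquad∎$$

### 4.2 Lifetime of Non-revealing Defenses

Stealth in [1] means that P1's moves do not betray the existence of decoys. For an attacker who already expects decoys, we use the following counterpart. A defense with $N=0$ is *non-revealing* if P1's moves depend only on the history seen by P2 and on coins independent of $X$.

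**Theorem 1.** Consider any game, with $N=0$ and $1\le M<\tau$.

(a) Against every non-revealing defense, an attacker who knows the distribution of $X$ can limit the expected lifetime to $M/(\tau-M)$.

(b) Some non-revealing defense has expected lifetime at least $M/(\tau-M+1)$ against every attacker.

*Proof.* **(a)** Before each attempt, let $w(s)$ be the conditional probability that $s\in X$ given the history. Then $w(C)\le M$. P2 plays the strategy of Lemma 1 for $Q=F$.

The event that a given history occurs is the intersection of an event about P1's coins and an event about $X$. So the coins and $X$ remain independent given the history, and the next path $\rho$ is conditionally independent of $X$. By the union bound, the attempt fails with conditional probability at most $\mathbb E\,w(\rho)\le M/\tau$. The expected lifetime is thus at most $\sum_{j\ge1}(M/\tau)^j=M/(\tau-M)$.

**(b)** Let $Z$ be a blocking set of size $\tau$, and let $X$ be a uniformly random $M$-subset of $Z$. P1 plays the strategy that Fact 1 gives for $Z$. As long as it keeps failing, a deterministic attacker produces a fixed sequence of paths. Each path that reaches $F$ contains a state of $Z$, and we fix one such state per path. The states fixed on the first $j$ paths all lie in $X$ with probability at least $\binom Mj/\binom\tau j$. Hence the expected lifetime is at least
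$$\sum_{j=1}^M\binom Mj\Big/\binom\tau j=\frac M{\tau-M+1}.$$
Both sides equal the expected number of traps that precede the first non-trap in a random ordering of $Z$. ∎

### 4.3 Synthesis of P2's Learning Strategy

A defender who gives up stealth can aim at its traps, but doing so shows where they are. The following attacker exploits this without modeling P1.

**Algorithm 1 (Reweighted attack).**
*Inputs:* a set $Q$ of apparent targets that P2 can force, and a rate $\beta>1$.

1. Set $w(s)\leftarrow1$ for all $s\in C$.
2. Play one attempt with the strategy of Lemma 1 for $Q$ and $w$.
3. If it fails, multiply $w(s)$ by $\beta$ for every interior state $s$ on its path.
4. Return to step 2.

**Lemma 2.** Let $F\subseteq Q$. Whatever P1 does, at most
$$\frac M{\ln\beta}\left(\ln n+\frac{K(\beta-1)}\sigma\right)$$
of the first $K$ failed attempts of Algorithm 1 visit $X$.

*Proof.* By Lemma 1, a failure multiplies $w(C)$ by at most $1+(\beta-1)/\sigma$. After $K$ failures, $w(C)\le n\,e^{K(\beta-1)/\sigma}$. A state that lies on $c$ of the failed paths has weight $\beta^c$, so $c\ln\beta\le\ln n+K(\beta-1)/\sigma$. Sum this over the states of $X$. ∎

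**Theorem 2.** Let $M\ge1$ and $M+N<\tau$. Put
$$\beta=\frac\sigma M,\qquad K^*=\frac{M\ln n}{\ln\beta-1+1/\beta}.$$
There is a deterministic attacker, using polynomial time per attempt, with the following guarantees against every defense.

(a) If $N=0$, it fails at most $K^*$ times in total, however many attempts it makes.

(b) If $|F|=1$, the lifetime is less than $(N+1)(K^*+1)$.

Moreover, $K^*\le2M(M+1)^2\ln n$. If $\tau\ge2(M+N)$, then $K^*\le8M\ln n/\ln(\tau/M)$.

*Proof.* Run Algorithm 1 with $Q=F$. Every failed attempt then visits $X$. If there are $K$ failures, Lemma 2 gives $K\ln\beta\le M\ln n+K(1-1/\beta)$, that is, $K\le K^*$. This proves (a).

For (b), P2 keeps a separate copy of Algorithm 1, with $Q=\{t\}$, for each apparent target $t$ that it can force. It runs these copies in rotation until one succeeds. There are at most $N+1$ copies, and the copy for the real target fails at most $K^*$ times. In both cases the weights have polynomial bit length, by the bound on $K^*$ that we prove next.

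Put $\varepsilon=1-1/\beta\ge1/(M+1)$. The denominator of $K^*$ equals $-\ln(1-\varepsilon)-\varepsilon\ge\varepsilon^2/2$, which gives the first estimate. If $\tau\ge2(M+N)$, then $\beta\ge1+\tau/(2M)$. Hence $\beta\ge2$ and $\beta^2\ge\tau/M$. For $\beta\ge2$ we have $1-1/\beta\le\frac34\ln\beta$. So the denominator is at least $\frac14\ln\beta\ge\frac18\ln(\tau/M)$. ∎

### 4.4 Synthesis of a Matching Defense for P1

A placement of $M$ traps holds about $M\ln n$ nats of secret. To match Theorem 2, P1 must catch P2 on essentially every attempt while spending only $O(\ln(\tau/M))$ nats each time.

**Theorem 3.** There are constants $c_0>0$ and $n_0$ with the following property. Let $M\ge1$, $N\ge0$, $\tau>M+N$ and $n\ge\max\{n_0,4\tau^8\}$. Then there is a defense, on $n$-state games with one real target and blocking number $\tau$, whose lifetime against every attacker is, with probability at least $1/2$, at least
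$$\left\lfloor\frac{c_0\,(N+1)\,M\ln n}{\ln(2\tau/M)+\ln\ln n/\ln(2M)}\right\rfloor .$$

We describe the game and the defense, and then prove the theorem. Set
$$L=\lfloor\sqrt n/2\rfloor,\quad g=\lfloor\log_2(M+1)\rfloor,\quad J=(2^g-1)L,\quad \kappa=8\lceil(\ln L)^{1/g}\rceil,\quad B=\kappa^2\tau .$$
We have $\tau\le L^{1/4}$ and $\kappa\le16\ln L$. Hence $B\le\sqrt L$ if $n_0$ is large enough.

**The game.** A *corridor* consists of *checkpoints* $z_1,\dots,z_J$ owned by P2, a sink, and $\tau$ disjoint *lanes*. Each lane has its own P2 states $u_{k,c}$ for $1\le k\le J+1$ and its own P1 states $v_{k,c}$ for $1\le k\le J$. The index $c\in\{0,\dots,\tau-1\}$ is a counter. For $k\le J$ the moves are as follows.

- At $u_{k,c}$, P2 may *offer* $z_k$ by moving to $v_{k,c}$. If $c<\tau-1$, it may instead *veto* $z_k$ by moving to $u_{k+1,c+1}$.
- At $v_{k,c}$, P1 may *take* the checkpoint by moving to $z_k$, or *pass* by moving to $u_{k+1,c}$.
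- At $z_k$, P2 moves to $u_{k+1,0}$ in a lane of its choice.

Each state $u_{J+1,c}$ leads to the sink. Thus P2 can cast at most $\tau-1$ vetoes between consecutive takes.

The game has $N+1$ disjoint corridors. At $s_0$, P2 moves to the state $u_{1,0}$ of any lane of any corridor. The sink of a uniformly random corridor $\iota$ is the real target, and the other $N$ sinks are fake targets. There are at most $1+3\tau^4L\le4L^2\le n$ states, and we add unreachable ones to obtain exactly $n$.

The blocking number is $\tau$. Indeed, the $\tau$ entry states of corridor $\iota$ form a blocking set. Any smaller set $Z$ misses some lane of that corridor, and P2 can use only this lane and veto exactly the checkpoints in $Z$.

**The placement.** Divide the checkpoints of each corridor into $2^g-1\le M$ consecutive *blocks* of length $L$. In every block, *mark* one checkpoint, uniformly and independently. The marked checkpoints of corridor $\iota$ are the traps. P1's moves will depend on the marks but not on $\iota$.

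Group the blocks of each corridor into consecutive *cells* $1,\dots,g$, where cell $j$ has $m_j=2^{g-j}$ blocks. Cell 1 does most of the work, and each later cell is a reserve for the earlier ones.

For a cell with $m$ blocks, write $x=(x_1,\dots,x_m)$ for its marks. A *box* is a product $R=V_1\times\dots\times V_m$ of nonempty subsets of the blocks. For a distribution $\nu$ supported on $R$, define the *deficit*
$$D(\nu,R)=\tfrac m2\ln L+\tfrac12\ln|R|-H(\nu).$$
Since $H(\nu)\le\ln|R|$,
$$D(\nu,R)\ge\tfrac12\left(m\ln L-\ln|R|\right)\ge0.\tag{2}$$
Call $(\nu,R)$ *dense* if $\nu(R')\le(|R'|/|R|)^{1/2}$ for every box $R'\subseteq R$. Density will prevent P2 from guessing which checkpoints to veto. The next lemma restores it at a small cost.

**Lemma 3.** Let $\nu$ be supported on a box $R$. Its support can be partitioned into sets $E_l$, contained in boxes $R_l\subseteq R$, such that each pair $(\nu(\cdot\mid E_l),R_l)$ is dense and
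$$\sum_l\nu(E_l)\,D\big(\nu(\cdot\mid E_l),R_l\big)\le D(\nu,R)+1 .$$

*Proof.* Let $\nu_l$ be the restriction of $\nu$, without normalization, to the complement of $R_1\cup\dots\cup R_{l-1}$. Let $q_l$ be its mass. While $q_l>0$, choose a box $R_l\subseteq R$ that maximizes $\nu_l(R_l)/|R_l|^{1/2}$. Let $E_l$ be the part of the support of $\nu_l$ inside $R_l$, and put $p_l=\nu(E_l)$.

Comparing $R_l$ with its sub-boxes proves density. Comparing it with $R$ gives
$$\tfrac12\ln|R_l|\le\tfrac12\ln|R|+\ln p_l-\ln q_l .$$
By the chain rule, $\sum_lp_lH(\nu(\cdot\mid E_l))=H(\nu)+\sum_lp_l\ln p_l$. So the deficit rises on average by at most $\sum_lp_l\ln(1/q_l)$. Since $p_l=q_l-q_{l+1}$, this sum is at most $\int_0^1\ln(1/q)\,dq=1$. ∎

**P1's strategy.** We let P1 make certain announcements. They can only help P2, and in the actual defense P1 keeps them private. The *record* consists of all moves and announcements so far. It does not include the outcomes of attempts.

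For each cell, P1 maintains the conditional law $\nu$ of the marks given the record, and a box $R$ that contains its support. Initially $\nu$ is uniform on the full box, and the deficit is $0$.

When the play reaches a cell, P1 *uses* the cell, unless the current attempt has already visited a mark or some cell of this corridor has been declared exhausted. In a cell that it does not use, P1 always passes. A use has four steps.

1. Apply Lemma 3, announce the set $E_l$ that contains $x$, and replace $(\nu,R)$ by $(\nu(\cdot\mid E_l),R_l)$.
2. Call block $i$ *active* if $|V_i|\ge B$. If fewer than $m/2$ blocks are active, declare the cell *exhausted*, pass throughout it, and end the use.
3. Split each active $V_i$, in order, into *windows* of at least $B$ and fewer than $2B$ consecutive elements. Draw one *pick* from each window, uniformly and independently. Choose an active block $i^*$ uniformly. In the window that contains $x_{i^*}$, replace the pick by $x_{i^*}$.
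4. Take an offered checkpoint exactly when it is a pick. After the play has left the cell, announce the picks, but not $i^*$. Also announce whether a mark was visited, and update $\nu$ by Bayes' rule.

P1 thus aims at one mark, while hiding both its location and the block to which it belongs.

Given the earlier record, the likelihood of each announcement depends only on the marks of the cell in use. Hence the cells remain independent given the record, and the updates require no knowledge of P2's strategy.

For the analysis, fix a deterministic attacker. Consider the *auxiliary experiment* in which P2 is told after every attempt that it failed. This experiment is independent of $\iota$, and it agrees with the real interaction up to the first success. Say that a use *misses* if it reaches step 4 and visits no mark.

**Lemma 4.** In the auxiliary experiment, condition on the record before a use of a cell with $m$ blocks.

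(a) The use misses with probability at most $1/\kappa$.

(b) The deficit of the cell rises in expectation by at most $\lambda(m)=2+\ln(1+4B/m)$.

*Proof.* Step 1 raises the expected deficit by at most $1$. Condition further on its announcement, and suppose that the cell is not exhausted. The pair $(\nu,R)$ is now dense.

**(a)** Let $\tilde e$ be the list of picks before the replacement. It is independent of $(x,i^*)$. For a window $W$, imagine that P1 follows $\tilde e$ in the earlier windows and then always passes. Let $Z_W(\tilde e)$ be the set of elements of $W$ that P2 would veto. The counter is not reset during $W$, so $|Z_W(\tilde e)|<\tau$. Let $Z_i(\tilde e)$ be the union of these sets over the windows of $V_i$. Then
$$|Z_i(\tilde e)|\le\tau|V_i|/B=|V_i|/\kappa^2 .$$

Take $W$ to be the window of $x_{i^*}$. The actual play agrees with the imagined play up to and including P2's decision about $x_{i^*}$. So a miss requires $x_{i^*}\in Z_{i^*}(\tilde e)$. Fix $\tilde e$ and $i^*$, which are independent of $x$. Apply density to the box obtained by replacing $V_{i^*}$ with $Z_{i^*}(\tilde e)$, if that set is nonempty. The event has probability at most $1/\kappa$.

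**(b)** The rest of the use leaves $R$ unchanged. It adds to the record the final picks $e$, the path, and one bit. The path is determined by $e$ and the earlier record. So the expected entropy of $x$ falls by at most $I(x;e)+\ln2$.

Let $a\ge m/2$ be the number of active blocks. Let $U$ be the law of $\tilde e$, and let $P_x$ be the law of $e$ given $x$. Write $b_i<2B$ for the size of the window of $x_i$. The likelihood ratio is
$$\Lambda(e)=\frac{P_x(e)}{U(e)}=\frac1a\sum_{i\text{ active}}b_i\,\mathbf 1[x_i\text{ is a pick in }e].$$
Under $U$, the $a$ summands are independent, with mean $1$ and second moment $b_i$. Hence $\mathbb E_U\Lambda^2\le1+2B/a$. By Jensen's inequality,
$$\mathrm{KL}(P_x\|U)=\mathbb E_{P_x}\ln\Lambda\le\ln\mathbb E_U\Lambda^2\le\ln(1+4B/m).$$
Finally, $I(x;e)\le\mathbb E_x\mathrm{KL}(P_x\|U)$ and $1+\ln2\le2$. ∎

*Proof of Theorem 3.* Run the auxiliary experiment for $K$ attempts. Let $K_r$ be the expected number of these that enter corridor $r$, so that $\sum_rK_r=K$. Fix $r$.

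Cell $j$ is used in an attempt only if cells $1,\dots,j-1$ were used and missed. By Lemma 4(a), its expected number of uses is at most $\kappa^{-(j-1)}K_r$. Likewise, the expected number of attempts in which all $g$ cells miss is at most $\kappa^{-g}K_r$.

Whether a cell is used is determined by the preceding record, and its deficit changes only during its uses. By Lemma 4(b), the expected final deficit of cell $j$ is at most $\lambda(m_j)\kappa^{-(j-1)}K_r$. In an exhausted cell, more than $m_j/2$ blocks have $|V_i|<B\le\sqrt L$. By (2), its deficit is then at least $(m_j/8)\ln L$. Deficits are nonnegative, so Markov's inequality bounds the probability of exhaustion.

An attempt in corridor $r$ avoids all marks only if all $g$ cells miss or some cell is exhausted. The probability that one of the $K$ attempts does so is therefore at most $\eta K_r$, where
$$\eta=\kappa^{-g}+\sum_{j=1}^g\frac{8\,\lambda(m_j)}{\kappa^{j-1}\,m_j\ln L}.$$
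We have $m_j=m_1/2^{j-1}$ and $\lambda(m_j)\le\lambda(m_1)+(j-1)\ln2\le2^{j-1}\lambda(m_1)$. Since $\kappa\ge8$, the sum is at most $16\lambda(m_1)/(m_1\ln L)$. Also $\kappa^g\ge8^g\ln L\ge m_1\ln L$ and $m_1>M/4$. Hence
$$\eta\le\frac{17\,\lambda(m_1)}{m_1\ln L}\le\frac{68\left(2+\ln(1+16\kappa^2\tau/M)\right)}{M\ln L}.$$

The real interaction has a success within $K$ attempts exactly when one of the first $K$ auxiliary attempts enters corridor $\iota$ and avoids its marks. Since $\iota$ is uniform and independent of the auxiliary experiment, this has probability at most
$$\frac1{N+1}\sum_r\eta K_r=\frac{\eta K}{N+1}.$$
Take $K=\lfloor(N+1)/(2\eta)\rfloor$. The theorem follows from $\ln L=\Theta(\ln n)$, $g=\Theta(\ln(2M))$ and $\ln\kappa\le\ln16+(\ln\ln L)/g$. ∎

If $M\ge\ln n$, then $\ln\ln n/\ln(2M)\le1$. Theorems 2 and 3 therefore solve Problem 1 in the following range.

**Corollary 1.** Let $n\ge4\tau^8$ be sufficiently large, let $M\ge\ln n$, and let $\tau\ge2(M+N)$. Over $n$-state games with one real target and blocking number $\tau$, the largest expected lifetime that a defense can guarantee is
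$$\Theta\!\left(\frac{(N+1)\,M\ln n}{\ln(\tau/M)}\right).$$

### 4.5 Joint Effect of Traps and Fake Targets

With one real target, fake targets multiply the worst-case lifetime of traps by $N+1$. With many real targets the effect can be far larger. P2 needs to know $F$ to find the disjoint routes that defeat the traps, and the traps prevent it from testing which targets belong to $F$.

**Theorem 4.** For $k\ge1$, let $\tau=(2k+1)^2$, $n=2\tau$, $N=2k$ and $M=\tau-1-N$. There are $n$-state games $\mathcal G_h$, indexed by $h\in\{0,1\}^k$, each with blocking number $\tau$ and with all states owned by P2, for which the following hold.

(a) In each $\mathcal G_h$, if P1 places fewer than $\tau$ decoys, all of one kind, then P2 can limit the lifetime to $\tau-1$.

(b) For uniformly random $h$, there is a defense with $M$ traps and $N$ fake targets against which every attacker succeeds within $K$ attempts with probability at most $K2^{-k}$.

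*Proof.* All the games have the same graph. For $1\le i\le k$ and $b\in\{0,1\}$, it has two *bundles* $U_{i,b}$ and $U'_{i,b}$ of $2k+1$ states each, and two sinks $y_{i,b}$ and $y'_{i,b}$. It also has $s_0$ and a sink $t$. This makes $4k(2k+1)+4k+2=n$ states. Below, an arrow joins every state on its left to every state on its right, for all valid $i,b,b'$:
$$s_0\to U_{i,b},\qquad U_{i,b}\to y_{i,b},\qquad U_{i,b}\to U'_{i,b},\qquad U'_{i,b}\to y'_{i,b},$$
$$s_0\to U'_{1,b},\qquad U'_{i,b}\to U'_{i+1,b'},\qquad U'_{k,b}\to t .$$
Write $\bar h_i=1-h_i$. The real targets of $\mathcal G_h$ and the placement are
$$F_h=\{t\}\cup\bigcup_i\{y_{i,h_i},\,y'_{i,\bar h_i}\},\qquad Y_h=\bigcup_i\{y_{i,\bar h_i},\,y'_{i,h_i}\},\qquad X_h=\bigcup_i\big(U_{i,h_i}\cup U'_{i,\bar h_i}\big).$$
Then $|Y_h|=N$ and $|X_h|=2k(2k+1)=M$. The set $F_h\cup Y_h$ consists of all sinks, so the perceptual game does not depend on $h$.

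**Successful paths.** All predecessors of $y_{i,h_i}$ and of $y'_{i,\bar h_i}$ are traps. So a successful path ends in $t$. For every $(i,b)$, one of the bundles $U_{i,b}$ and $U'_{i,b}$ consists of traps. So a successful path uses no edge from $U_{i,b}$ to $U'_{i,b}$. It must therefore run from $s_0$ through $U'_{1,b_1},\dots,U'_{k,b_k}$ to $t$, for some bits $b_1,\dots,b_k$. Such a path avoids $X_h$ exactly when $(b_1,\dots,b_k)=h$.

**Blocking number.** The following $2k+1$ routes end in $F_h$ and use pairwise distinct bundles:

- $s_0\to U_{i,h_i}\to y_{i,h_i}$, for each $i$;
- $s_0\to U_{i,\bar h_i}\to U'_{i,\bar h_i}\to y'_{i,\bar h_i}$, for each $i$;
- $s_0\to U'_{1,h_1}\to\dots\to U'_{k,h_k}\to t$.

Each route carries $2k+1$ paths with disjoint interiors, so every blocking set has at least $\tau$ states. By the description of the successful paths, $X_h\cup U'_{1,h_1}$ is blocking. It has exactly $\tau$ states.

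**(a)** For fake targets, apply Proposition 1. If only traps are placed, P2 sees $F_h$ and tries the $\tau$ paths above.

**(b)** Each path succeeds for at most one $h$. Until its first success, a deterministic attacker follows a fixed sequence of paths. Its first $K$ paths cover at most $K$ of the $2^k$ values of $h$. ∎

This defense acts as a $k$-bit password, although no placement of the same number of decoys could stop an informed attacker. The last theorem bounds this effect in every game.

**Theorem 5.** Let $M\ge1$ and $M+N<\tau$, and put $\varepsilon=1-M/\sigma\ge1/(M+1)$. There is a randomized attacker, using polynomial time per attempt, against which every defense has expected lifetime
$$O\!\left(M(N+1)^3\,\varepsilon^{-N-2}\ln n\right).$$
In particular, the expected lifetime is $O(M(N+1)^3\ln n)$ if $\tau-N\ge M(N+2)$.

*Proof.* Put $\delta=\varepsilon/(2N+4)$, and let $K$ be an integer between $2M\ln n/\delta^2$ and twice that number. A *run* starts with $Q=F\cup Y$ and has at most $N+1$ *phases*. In a phase, P2 starts Algorithm 1 afresh with $\beta=1+\delta$ and makes $K$ attempts. If all fail, it chooses one of them uniformly and deletes its last state from $Q$. P2 begins a new run if $Q$ can no longer be forced or if $N+1$ phases have failed.

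Suppose that $F\subseteq Q$ and that a phase fails. By Lemma 2 and $\ln(1+\delta)\ge\delta/(1+\delta)$, the number of its attempts that visit $X$ is at most
$$(1+\delta)\left(\frac{M\ln n}\delta+(1-\varepsilon)K\right)\le(1-\varepsilon+2\delta)K .$$
The remaining attempts end in $Y$. So the deleted target is fake with probability at least
$$p=\varepsilon-2\delta=\varepsilon\,\frac{N+1}{N+2}>0 .$$
In particular, a phase with $Q=F$ cannot fail.

A run thus succeeds unless it deletes a real target, and at most $N$ correct deletions are needed. Whatever the earlier history, the run succeeds with probability at least $p^N\ge\varepsilon^N/e$. It has at most $(N+1)K$ attempts, so the expected lifetime is at most $e(N+1)K\varepsilon^{-N}$. Finally, if $\sigma\ge M(N+2)$, then $\varepsilon^{-N-2}\le(1+\frac1{N+1})^{N+2}\le4$. ∎

For the parameters of Theorem 4, this upper bound is $2^{O(N\ln N)}$, while the defense constructed there has expected lifetime $\Omega(2^{N/2})$.

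## 5. Conclusion

We studied fixed decoy placements with silent traps in deterministic turn-based games, against an attacker who expects decoys and learns from repeated attempts. Below the blocking number, either kind of decoy alone gives only a polynomial delay, however P1 plays. For one real target, we determined the worst-case delay up to a constant factor in the range of Corollary 1. Together with Theorem 1, this measures what a defender with traps can gain by giving up stealth. With many real targets and a budget just below the blocking number, the two kinds together can give an exponential delay.

Three questions remain open. The first is whether the two kinds can achieve a superpolynomial lifetime when $M+N\le\tau/2$. The second is the exact order for traps alone when $\tau$ is close to $M$, where our bounds differ by a factor polynomial in $M$. The third is whether Lemma 1 has a useful analogue in concurrent stochastic games, the other extension proposed in [1].
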